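# A sharp threshold for the minimaxity of linear fusion in a field of noise sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network of sensors makes $d$ measurements of a background quantity, corrupted by overlapping sums of independent noise streams. We ask when generalized least squares, which needs one real number from each sensor, is nearly as good as the best use of all the data. Suppose that each stream satisfies a weak form of the Poincaré inequality with constant $\kappa>1$, and contributes at most a fraction $1/n$ of the noise variance in any direction. The streams may differ in law, be dependent over time, and have atoms. If $\Delta=n\log\frac{\kappa}{\kappa-1}-\log d$ is positive, we show that the minimax risk of the whole network is at least $1-24/\Delta$ times the least squares risk. The threshold is sharp over this class. For impulsive sources the ratio of the two risks tends to zero as $\Delta\to-\infty$. Moreover, in a three-sensor example, improving on least squares by a constant factor takes a number of bits exponential in $n$.**

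***Index Terms*—Data fusion, location parameter, minimax risk, Pitman estimator, communication complexity.**

## I. Introduction

Measurements of the sky at millimeter wavelengths are usually processed with linear filters, although the foregrounds that contaminate them are not Gaussian. It is natural to ask how much a nonlinear method could gain [3]. The customary defense of linear methods is that the contamination is a sum of many independent contributions. But the central limit theorem does not settle the matter. When there are far more measurements than sources, the joint law of the noise can be almost singular with respect to every Gaussian law, and an estimator is free to exploit the difference.

Madiman, Barron, Kagan and Yu [20] introduced a model in which this question can be posed at finite sample sizes. It has three ingredients:

- Independent noise sources, each emitting a stream of length $T$ that may be dependent over time.
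- A collection of sensors, each exposed to some subset of the sources.
- An unknown background, which each sensor observes added to the streams that reach it.

They proved that the minimax risk of a single sensor is a fractionally superadditive function of its set of sources. They left aside data fusion, communication and computation, and described their work as a first step towards settings that include them.

This note treats the fused network, under a regularity condition on the sources. Once the effective number of sources exceeds an explicit multiple of the *logarithm* of the number of measurements by a large margin, the minimax risk of the network is determined up to a factor close to one. A linear estimator then nearly attains it, with one real number per sensor for a scalar background. The multiple cannot be lowered. Below it there are fields for which linear estimation is arbitrarily inefficient, and networks in which the lost accuracy cannot be recovered cheaply.

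Section II states the results and compares them with earlier work. Section III proves the main technical result, a smoothing theorem for sums of independent random vectors, and deduces the bounds that hold above the threshold. Section IV treats network design and the regime below the threshold.

## II. Main Results

We write $|\cdot|$ for the Euclidean norm of a vector or array, and $\|\cdot\|$ for the corresponding $L^2$ norm of a random one. Symmetric matrices carry the semidefinite order. The total variation distance $d_{TV}$ is the largest difference between the probabilities of an event, and $Z$ denotes a standard Gaussian vector independent of everything else.

The model is that of [20], except that the background may vary over sensors and time.

1) Source $i\in[N]$ emits a centered vector $X_i\in\mathbb R^T$ with known law and finite covariance. The sources are independent.

2) Each set $\mathbf s$ in a collection $\mathcal C$ of subsets of $[N]$ is a sensor. It observes
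$$Y_{\mathbf s}=H_{\mathbf s}\theta+\sum_{i\in\mathbf s}X_i ,$$
where $\theta\in\mathbb R^k$ is unknown and $H_{\mathbf s}$ is a known matrix. A *constant background*, the case studied in [20], has $k=1$ and $H_{\mathbf s}=\mathbf 1=(1,\dots,1)^{\top}$.

3) Stacking all $d=|\mathcal C|T$ observations gives
$$Y=H\theta+S,\qquad S=\sum_{i\in[N]}\tilde X_i .$$
Here $\tilde X_i$ contains a copy of $X_i$ for each sensor exposed to source $i$, and zeros elsewhere. Let $\Sigma_i$ be its covariance, and put $\Sigma=\sum_i\Sigma_i$. We assume that $\Sigma$ is invertible and that $H$ has rank $k$.

For $a\in\mathbb R^k$, the minimax risk of the fused network is
$$R(a)=\inf_{\delta}\ \sup_\theta\ \mathbb E\big(\delta(Y)-\langle a,\theta\rangle\big)^2 ,$$
where $\delta$ ranges over all estimators. We compare it with the risk $R^{\rm lin}(a)=\langle\Gamma a,a\rangle$ of generalized least squares,
$$\hat\theta=\Gamma H^{\top}\Sigma^{-1}Y,\qquad \Gamma=(H^{\top}\Sigma^{-1}H)^{-1}.$$
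For $k=1$ we take $a=1$ and omit it. The estimator $\hat\theta$ is a sum of linear functions of the separate $Y_{\mathbf s}$. It therefore needs only $k$ real numbers from each sensor, and it uses only the covariances of the sources.

Let $\kappa>1$. Call a random vector $X$ with covariance $\Lambda$ *$\kappa$-regular* if
$$\mathrm{cov}\big(\langle a,X\rangle,f(X)\big)^2\le\kappa\,\langle\Lambda a,a\rangle\ \mathbb E\langle\Lambda\nabla f(X),\nabla f(X)\rangle \tag{1}$$
for every vector $a$ and every $C^1$ function $f$ with bounded gradient. This is a directional form of a condition used by Courtade, Fathi and Pananjady [6] to construct Stein kernels; see also [9].

Regularity passes to every linear image of $X$, as one sees by composing $f$ with the linear map. The following examples have a constant that does not depend on $T$.

- Any stream satisfying the Poincaré inequality $\mathrm{var}\,f(X)\le\kappa\,\mathbb E\langle\Lambda\nabla f,\nabla f\rangle$. By the recent resolution of the Kannan–Lovász–Simonovits conjecture (see [4]), this covers all log-concave streams with a universal $\kappa$. Our proofs do not use that result.
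- Any linear filter applied to independent standardized innovations $\xi$ that satisfy $\mathbb E[\xi f(\xi)]=\mathbb E[\tau f'(\xi)]$ for some $\tau=\tau(\xi)$ with $\mathbb E\tau^2\le\kappa$. Here (1) follows from the Cauchy–Schwarz inequality. Centered exponential innovations have $\tau=\xi+1$ and $\kappa=2$.
- As a case of the last example, the *impulsive source*. Its coordinates are independent, equal to $0$ with probability $1-1/\kappa$, and $N(0,\kappa)$ otherwise. It has $\tau=\kappa\mathbf 1_{\{\xi\ne0\}}$.

Say that a network is of *type $(n,\kappa)$* if all sources are $\kappa$-regular and $\Sigma_i\le\Sigma/n$ for every $i$. Thus $n$ is an effective number of sources. To interpret it, group the sources into cells according to which sensors they reach. The condition on $\Sigma_i$ holds if each nonempty cell consists of at least $n$ sources with a common covariance. Put
$$A=n\log\frac{\kappa}{\kappa-1},\qquad \Delta=A-\log d .$$

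**Theorem 1:** [Linear fusion] For every network of type $(n,\kappa)$ with $\Delta>0$, and every $a$,
$$\Big(1-\frac{24}{\Delta}\Big)R^{\rm lin}(a)\ \le\ R(a)\ \le\ R^{\rm lin}(a).$$

For one sensor with $T\ge3$ i.i.d. observations, Kagan, Linnik and Rao [18] showed that the sample mean is exactly optimal only for Gaussian noise. Approximate optimality follows from the Cramér–Rao inequality and the Fisher information central limit theorems of Johnson and Barron [17] and Artstein, Ball, Barthe and Naor [2]; see also [16]. That route gives a relative error $O(1/N)$ for all $T$ when the sources are identical, i.i.d. over time, and satisfy a Poincaré inequality. Its constant depends on the Fisher information of a source.

The multivariate theorems in [7], [23] concern the trace of the relative Fisher information matrix, which grows linearly in $T$ for product laws. So does the bound in [6], which applies after Gaussian noise has been added. Theorem 1 allows $T$ to be exponential in $n$, with temporal dependence, unequal covariances and overlapping sensors. It also needs no Fisher information. For impulsive sources that information is infinite for every $N$.

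When $k$ is small compared with $\Delta$, the conclusion extends beyond quadratic loss.

**Theorem 2:** [Approximate sufficiency] Under the hypotheses of Theorem 1, there is a random vector $V$, independent of $Z$ and with a law free of $\theta$, such that for all $\theta$ both
$$d_{TV}\big(\hat\theta,\ \theta+\Gamma^{1/2}Z\big)\qquad\text{and}\qquad d_{TV}\big(Y,\ H(\theta+\Gamma^{1/2}Z)+V\big)$$
are at most $4\sqrt{k/\Delta}$.

Thus the network is within Le Cam distance $4\sqrt{k/\Delta}$ of one observation from $N(\theta,\Gamma)$. This applies, for instance, to testing whether the background has left an allowed range, one of the motivations given in [20].

The next result shows that $\Delta$ is the right quantity, including the constant in front of $n$.

**Theorem 3:** [Sharpness] Let one sensor observe a constant background in $N$ impulsive sources, with $T\ge3$. This network has type $(N,\kappa)$ and $d=T$, and
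$$\frac{R}{R^{\rm lin}}\le 1-\Big(1-\exp\big(-\tfrac14e^{-\Delta}\big)\Big)^2 .$$

Consider any sequence of triples $(n,\kappa,d)$ with $n$ a positive integer and $d\ge3$. By Theorems 1 and 3, the worst-case value of $R/R^{\rm lin}$ tends to $1$ *if and only if* $\Delta\to+\infty$. It tends to $0$ if $\Delta\to-\infty$. These are statements about the whole class, and a particular field may favor linear estimation well below the threshold.

Finally we turn to communication. In a *$b$-bit protocol*, the sensors share randomness, and all their sample means are announced exactly and free of charge. They then interactively broadcast at most $b$ bits in total. The estimate is any function of this public information.

**Theorem 4:** [Communication below the threshold] Fix $\kappa>1$, let $n\to\infty$ through the integers, and let $T=T_n$ satisfy $Te^{-A}\to\infty$. There are three-sensor networks of type $(n,\kappa)$ with a constant background such that:

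(a) $R/R^{\rm lin}\to0$, and $\hat\theta$ is a function of the three sample means;

(b) every sequence of protocols with $b=o(e^{A})$ has maximum risk at least $(1-o(1))R^{\rm lin}$.

The sample size may exceed $e^A$ by a factor that grows arbitrarily slowly. So just above the threshold one number per sensor always suffices, while just below it a number of bits almost linear in $T$ can be necessary.

## III. Relations between minimax and linear risks

Theorems 1 and 2 follow from the next statement. It says that the total noise is close in total variation to a vector whose Fisher information is nearly minimal in every direction. We write $J$ for the Fisher information matrix for location.

**Theorem 5:** Let $S=X_1+\dots+X_N$ be a sum of independent $\kappa$-regular vectors in $\mathbb R^d$, whose covariances satisfy $\sum_i\Sigma_i=I$ and $\Sigma_i\le I/n$. Let $\lambda\ge1$ and $\eta=e^{(\lambda-A)/2}$. Then
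$$J(S+\eta Z)\le\Big(1+\frac4\lambda\Big)I,\qquad d_{TV}(S,\,S+\eta Z)\le16\,\eta\sqrt d .$$

The proof uses three lemmas. In all of them, $f$ ranges over $C^1$ functions with bounded gradient. We write $|v|_\Lambda^2=\langle\Lambda v,v\rangle$, and $\|\cdot\|_\Lambda$ for the associated $L^2$ seminorm.

**Lemma 1:** If $X$ is $\kappa$-regular with covariance $\Lambda$, then
$$|\mathbb E\nabla f(X)|_\Lambda\le\|f(X)-\mathbb Ef(X)\|+\sqrt{\kappa-1}\ \|\nabla f(X)-\mathbb E\nabla f(X)\|_\Lambda .$$

*Proof:* Put $v=\mathbb E\nabla f(X)$ and $f_0=f-\langle v,\cdot\rangle$, and let $y=\|\nabla f_0(X)\|_\Lambda$. We may assume $|v|_\Lambda>0$. Set $a=v/|v|_\Lambda$ and $c=\mathrm{cov}(\langle a,X\rangle,f_0(X))$.

Since $\mathbb E\nabla f_0(X)=0$, applying (1) to $r\langle a,\cdot\rangle+f_0$ gives $(r+c)^2\le\kappa(r^2+y^2)$ for every real $r$. The choice $r=c/(\kappa-1)$ yields $c^2\le(\kappa-1)y^2$. Finally,
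$$|v|_\Lambda+c=\mathrm{cov}(\langle a,X\rangle,f(X))\le\|f(X)-\mathbb Ef(X)\| .\qquad∎$$

The second lemma produces the exact exponent $A$. Like the variance drop lemma used in [20], it rests on the Hoeffding decomposition [14]. The Poincaré inequality is used for a related purpose in [24, Section 5], to bound the Fisher information matrix of an infinite weighted series of i.i.d. log-concave vectors.

**Lemma 2:** Under the hypotheses of Theorem 5,
$$|\mathbb E\nabla f(S)|^2\le\Big(1+\frac4\lambda\Big)\mathrm{var}\,f(S)+\eta^2\,\mathbb E|\nabla f(S)|^2 . \tag{2}$$

*Proof:* Let $\mathbb E_j$ denote integration over $X_j$. For $B\subset[N]$ put
$$\Pi_B=\prod_{j\in B}(1-\mathbb E_j)\prod_{j\notin B}\mathbb E_j .$$
These are mutually orthogonal projections that sum to the identity. Let $f_B=\Pi_Bf(S)$ and $v_B=\Pi_B\nabla f(S)$. For $0\le z\le1$ define
$$\Psi(z)=\sum_Bz^{|B|}\|f_B\|^2,\qquad\Phi(z)=\sum_Bz^{|B|}\|v_B\|^2 .$$
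Then $\Psi(1)-\Psi(0)=\mathrm{var}\,f(S)$, while $\Phi(0)=|\mathbb E\nabla f(S)|^2$ and $\Phi(1)=\mathbb E|\nabla f(S)|^2$.

Fix $i\notin B$ and freeze the variables indexed by $B$. As a function of $X_i$, the sum $f_B+f_{B\cup i}$ has mean $f_B$. Its gradient is $v_B+v_{B\cup i}$, which has mean $v_B$. Lemma 1, followed by Minkowski's inequality in the frozen variables, gives
$$\|v_B\|_{\Sigma_i}\le\|f_{B\cup i}\|+\sqrt{\kappa-1}\,\|v_{B\cup i}\|_{\Sigma_i}.$$
Put $\alpha(z)=n/(\kappa-1+z)$. By the triangle inequality in the plane and $\Sigma_i\le I/n$,
$$\Big(\|v_B\|_{\Sigma_i}^2+z\|v_{B\cup i}\|_{\Sigma_i}^2\Big)^{1/2}\le\|f_{B\cup i}\|+\alpha(z)^{-1/2}\,\|v_{B\cup i}\| . \tag{3}$$

Take the $\ell^2$ norm of (3) over all pairs $(i,B)$ with $i\notin B$, using weights $z^{|B|}$. The squared norm of the left side is $\sum_i\sum_Bz^{|B|}\|v_B\|^2_{\Sigma_i}$, with $B$ now unrestricted. This equals $\Phi(z)$, because $\sum_i\Sigma_i=I$. On the right, each set arises as $B\cup i$ once for each of its elements. Hence
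$$\sqrt{\Phi}\le\sqrt{\Psi'}+\sqrt{\Phi'/\alpha}\,. \tag{4}$$

To integrate (4), define a decreasing function $w:[0,1]\to(0,1]$ by
$$-\log w(z)+\lambda\big(1-\sqrt{w(z)}\big)=\int_0^z\alpha .$$
Then $w(0)=1$. Since $\int_0^1\alpha=A$, we also have $w(1)\le\eta^2$. With $r=2/(\lambda\sqrt w)$, differentiation gives $-w'=\alpha wr/(1+r)$.

By (4), $\Phi\le(1+r)\Psi'+(1+1/r)\Phi'/\alpha$. Multiplying by $-w'$ gives
$$-(w\Phi)'\le m\Psi',\qquad\text{where}\quad m=-(1+r)w'=\frac{2\alpha\sqrt w}{\lambda}.$$
The function $m$ is decreasing, and
$$\int_0^1m\le\int_0^1\Big(1+\frac{2}{\lambda\sqrt w}\Big)dw=1+\frac4\lambda .$$
Since $\Psi'$ is nonnegative and nondecreasing, Chebyshev's integral inequality gives
$$\Phi(0)-w(1)\Phi(1)\le\int_0^1m\Psi'\le\Big(1+\frac4\lambda\Big)\big(\Psi(1)-\Psi(0)\big).$$
This proves (2). ∎

Without its last term, (2) would bound the Fisher information of $S$. That term cannot be neglected, because a good estimator may have a very large gradient. The third lemma trades it for an error in total variation.

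The lemma is a quantitative statement of the kind found in Allard [1] and De Philippis and Rindler [8]. Its proof combines Föllmer's entropy formula for time reversal [10] with the integration by parts that underlies Cordes' condition for elliptic equations [5]. The constants must be free of $d$ for the threshold to come out exactly.

**Lemma 3:** Let $S$ and $g$ be random vectors in $\mathbb R^d$ and $Q$ a random $d\times d$ matrix, all square integrable. Suppose that for all $f$,
$$\mathbb E\nabla f(S)=\mathbb E[g\,f(S)]+\mathbb E[Q\nabla f(S)]. \tag{5}$$
Then for every $t>0$,
$$d_{TV}(S,S+\sqrt t\,Z)\le15\|Q\|+\sqrt t\,\|g\| .$$

*Proof:* Let $S_u$ be $S$ plus an independent standard Brownian motion at time $u>0$. Its density is $p_u(x)=\mathbb E\varphi_u(x-S)$, where $\varphi_u$ is the $N(0,uI)$ density. Define the smooth functions
$$\rho_u=\nabla\log p_u,\qquad Q_u(x)=\mathbb E[Q\mid S_u=x],\qquad g_u(x)=\mathbb E[g\mid S_u=x].$$
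Recall that $\rho_u\in L^2(p_u)$. Taking $f=\varphi_u(x-\cdot)$ in (5) gives
$$(I-Q_u)\rho_u=\operatorname{div}Q_u-g_u , \tag{6}$$
where the divergence is taken row by row.

*Step 1: a bound on the score where $Q_u$ is small.* Fix $u$, and put $\chi=(1-16|Q_u|^2)_+$. Let $x,y,z$ be the norms in $L^2(p_u)$ of $\chi\rho_u$, $\chi\operatorname{div}Q_u$ and $\nabla Q_u$. We claim that
$$x\le10z+2\|g\| . \tag{7}$$
We may assume $z<\infty$. Since $|Q_u|\le1/4$ wherever $\chi>0$, identity (6) gives
$$\tfrac34x\le y+\|g\| . \tag{8}$$

Every smooth vector field $w$ satisfies
$$(\operatorname{div}w)^2=\sum_{j,l}\partial_jw_l\,\partial_lw_j+\operatorname{div}\big(w\operatorname{div}w-(w\cdot\nabla)w\big).$$
Summing over the rows of $Q_u$, we obtain a vector field $F$ with
$$|\operatorname{div}Q_u|^2\le|\nabla Q_u|^2+\operatorname{div}F,\qquad|F|\le|Q_u|\big(|\operatorname{div}Q_u|+|\nabla Q_u|\big).$$
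The field $\chi^2p_uF$ is $C^1$, and both it and its divergence are integrable. Its divergence therefore integrates to zero. Also $|\nabla\chi|\le8|\nabla Q_u|$ wherever $\chi>0$. Consequently
$$y^2\le z^2+\int\chi|F|\big(\chi|\rho_u|+2|\nabla\chi|\big)p_u\le z^2+\tfrac14(y+z)(x+16z).$$
It follows that $y\le5z+x/4$. Together with (8), this proves (7).

*Step 2: time reversal.* Let $h=t/2$ and $0<\epsilon<h$. On paths $(\omega_r)_{0\le r\le h-\epsilon}$, let $\mathsf P$ be the law of $(S_{h-r})$, and let $\mathsf W$ be the law of Brownian motion with initial density $p_h$.

On the natural $\sigma$-algebra $\mathcal F_r$, the density of $\mathsf P$ with respect to $\mathsf W$ is $p_{h-r}(\omega_r)/p_h(\omega_0)$. By Girsanov's theorem, under $\mathsf P$ the path is a Brownian motion with drift $\rho_{h-r}(\omega_r)$.

The Markov property gives $Q_u(S_u)=\mathbb E[Q\mid S_{u'},\,u'\ge u]$. So $Q_{h-r}(\omega_r)$ is a square integrable $\mathsf P$-martingale, and Itô's formula gives
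$$\int_\epsilon^h\mathbb E|\nabla Q_u(S_u)|^2\,du\le\|Q\|^2 . \tag{9}$$

Let $\Omega$ be the event that this martingale always has norm less than $1/8$. Let $\sigma$ be the first time its norm is at least $1/8$, with $\sigma=h-\epsilon$ on $\Omega$. Doob's inequality gives $\mathsf P(\Omega^c)\le8\|Q\|$.

Before time $\sigma$ we have $\chi\ge3/4$. By (7) and (9), the relative entropy of $\mathsf P$ with respect to $\mathsf W$ on $\mathcal F_\sigma$ is
$$\frac12\,\mathbb E_{\mathsf P}\int_0^\sigma|\rho_{h-r}(\omega_r)|^2dr\le\frac89\big(10\|Q\|+2\sqrt h\,\|g\|\big)^2 .$$
For every event $E$ we have $E\cap\Omega\in\mathcal F_\sigma$. Pinsker's inequality therefore yields
$$\mathsf P(E)-\mathsf W(E)\le8\|Q\|+\tfrac23\big(10\|Q\|+2\sqrt h\,\|g\|\big)\le15\|Q\|+\sqrt t\,\|g\| .$$

The endpoint of the path has the law of $S_\epsilon$ under $\mathsf P$, and that of $S_{t-\epsilon}$ under $\mathsf W$. Let $\epsilon\to0$, and use the lower semicontinuity of total variation under weak convergence. ∎

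*Proof of Theorem 5:* Put $c=1+4/\lambda$ and $S'=S+\eta Z$. Given a smooth compactly supported $\psi$, let $f(x)=\mathbb E\psi(x+\eta Z)$. Then $\eta\nabla f(x)=\mathbb E[Z\psi(x+\eta Z)]$, so Bessel's inequality gives $\eta^2|\nabla f(x)|^2\le\mathrm{var}\,\psi(x+\eta Z)$. By (2) and the law of total variance,
$$|\mathbb E\nabla\psi(S')|^2\le c\,\mathrm{var}\,\psi(S').$$
The left side equals $|\mathbb E[\psi(S')\rho(S')]|^2$, where $\rho$ is the score of $S'$. Such functions $\psi$ are dense in $L^2$, and so $J(S')\le cI$.

Next, give pairs $(\phi,v)$ of square integrable random scalars and vectors the squared Hilbert norm $c\|\phi\|^2+\eta^2\|v\|^2$. By (2), each functional $(f(S),\nabla f(S))\mapsto\mathbb E\,\partial_jf(S)$ has norm at most one. The Riesz representation theorem, applied for $j=1,\dots,d$, produces $g$ and $Q$ satisfying (5) with
$$\|g\|^2/c+\|Q\|^2/\eta^2\le d .$$
Lemma 3 with $t=\eta^2$ and the Cauchy–Schwarz inequality now give
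$$d_{TV}(S,S')\le\eta\sqrt{(225+c)\,d}\le16\,\eta\sqrt d .\qquad∎$$

In the next two proofs we multiply $Y$ by $\Sigma^{-1/2}$, so that $\Sigma=I$. Regularity passes to linear images, so Theorem 5 applies to the noise $S$. We take $\lambda=\Delta/2$. For $\Delta\ge2$, the vector $S'=S+\eta Z$ then satisfies
$$J(S')\le(1+8/\Delta)I,\qquad d_{TV}(S,S')\le\beta:=16e^{-\Delta/4},\qquad\eta^2\le e^{-\Delta/2}. \tag{10}$$

*Proof of Theorem 1:* Only the lower bound needs proof. We may assume $\Delta\ge24$ and $R^{\rm lin}(a)=1$. Restrict the parameter to the line $\theta=\vartheta\,\Gamma a$. On this line $\langle a,\theta\rangle=\vartheta$ and $Y=\vartheta e+S$, where $e=H\Gamma a$ is a unit vector.

This is a location problem, so its Pitman estimator $\delta$ is minimax by the theorem of Girshick and Savage [11]. Hence $R(a)\ge\mathbb E\,\delta(S)^2$, where $\delta(x+re)=\delta(x)+r$ for all $x$ and $r$.

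Let $M=(2/\beta)^{1/4}\ge1$. Let $\bar\delta$ be $\delta$ clipped to $[-M,M]$, and put $m=\mathbb E\,\bar\delta(S')^2$. Integration by parts along lines parallel to $e$, followed by the Cauchy–Schwarz inequality, gives
$$\mathbb P\big(|\delta(S')|<M\big)=\mathbb E\,\partial_e\bar\delta(S')\le\sqrt{m\,(1+8/\Delta)} .$$
If $m\le1$, Markov's inequality shows that the left side is at least $1-M^{-2}$. So in all cases $m\ge1-8/\Delta-2M^{-2}$. Returning from $S'$ to $S$, we get
$$R(a)\ge m-M^2\beta\ge1-\frac8\Delta-2\sqrt{2\beta}\ge1-\frac8\Delta-12e^{-\Delta/8}.$$
For $\Delta\ge24$, we have $12e^{-\Delta/8}\le16/\Delta$. ∎

*Proof of Theorem 2:* We may assume $\Delta\ge16$. Write $S'=U+V$, with $U$ in the range $E$ of $H$ and $V$ orthogonal to $E$. Let $\rho_E$ be the projection on $E$ of the score of $S'$. It is the conditional score of $U$ given $V$, and $\mathbb E\langle\rho_E,U\rangle=-k$. By (10),
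$$\mathbb E|\rho_E+U|^2\le k(1+8/\Delta)-2k+k(1+\eta^2)\le9k/\Delta .$$

Apply the Gaussian logarithmic Sobolev inequality [12] conditionally on $V$, and then Pinsker's inequality. Since $H\Gamma^{1/2}Z$ is standard Gaussian on $E$, this gives
$$d_{TV}\big(S,\ H\Gamma^{1/2}Z+V\big)\le\tfrac32\sqrt{k/\Delta}+16e^{-\Delta/4}\le4\sqrt{k/\Delta}.$$
Adding $H\theta$ gives the bound for $Y$. Applying $\Gamma H^{\top}$, which annihilates $V$, gives the bound for $\hat\theta$. ∎

*Remark 1:* Suppose that $\Sigma$ is singular and its range contains that of $H$. Working in this range gives the same results with $d=\operatorname{rank}\Sigma$. If $k=1$ and $H$ lies outside the range, a linear function of $Y$ recovers $\theta$ exactly.

*Remark 2:* Some regularity is needed. If the sources emit independent random signs, one observation reveals a constant background modulo $2$. Rounding the sample mean accordingly gives a risk that is exponentially small in $T/N$.

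## IV. Design and Communication Issues

Let $R_T(\mathbf s)$ be the minimax risk of the single sensor $\mathbf s$ for a constant background. It is shown in [20] that the average of $R_T(\mathbf s)/|\mathbf s|$ over sets of size $j$ is nondecreasing in $j$. Theorem 1 shows how soon this hierarchy levels off.

Suppose that the sources are $\kappa$-regular with a common invertible covariance $\Lambda$, and put $v_0=1/\langle\Lambda^{-1}\mathbf 1,\mathbf 1\rangle$. For every $\epsilon>0$,
$$(1-\epsilon)v_0\le\frac{R_T(\mathbf s)}{|\mathbf s|}\le v_0\qquad\text{whenever}\qquad|\mathbf s|\ge\frac{\log T+24/\epsilon}{\log\frac{\kappa}{\kappa-1}} .$$
The upper bound holds for every $\mathbf s$. In the resource allocation problem of [20], giving each source the variance permission $v_0$ is therefore feasible. It wastes at most a fraction $\epsilon$ for all sensors of this size at once.

We now prove the two results that hold below the threshold.

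*Proof of Theorem 3:* Let $K_t$ be the number of sources that are nonzero at time $t$. Given these counts, the noise values are independent and $N(0,\kappa K_t)$. We have $\mathbb E[\kappa K_t]=N$ and $R^{\rm lin}=N/T$. Also $q:=\mathbb P(K_t=0)=e^{-A}$.

If two observations coincide, estimate $\theta$ by their common value. Otherwise use the sample mean. Almost surely, a coincidence occurs exactly when at least two counts vanish, and the estimate is then exact. Hence
$$R\le\frac{1}{T^2}\sum_t\mathbb E\big[\kappa K_t\,;\ \text{at most one count vanishes}\big]\le\frac NT\ \mathbb P\big(\mathrm{Bin}(T-1,q)\le1\big).$$
Split the $T-1$ trials into two groups, each of size at least $T/4$. Both groups contain a success with probability at least $(1-e^{-Tq/4})^2$. Since $Tq=e^{-\Delta}$, the result follows. ∎

*Remark 3:* The order $1/\Delta$ in Theorem 1 is also optimal. Take one sensor and $N$ sources with i.i.d. centered exponential coordinates, where $2\le T\le2^{N/2}$. Then $\Delta$ is of order $N$. The unbiased sample variance has variance $6N/T+2N^2/(T-1)$, and its covariance with the sample mean is $2N/T$. It does not depend on $\theta$, so we may subtract from the sample mean the best multiple of the centered sample variance. This gives $R/R^{\rm lin}\le1-2/(2N+3)$.

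For Theorem 4 we use the set disjointness bound of Kalyanasundaram and Schnitger [19], in the form proved by Razborov [21]. Two parties hold $x,y\in\{0,1\}^m$, with the promise that $x_j=y_j=1$ for at most one index $j$. Deciding whether there is such an index, with shared randomness and error at most $1/3$, requires at least $cm$ bits for an absolute constant $c>0$. Communication lower bounds for estimation have a long history; see [13], [22]. The masking device below is ordinary additive secret sharing, as used for example in [15].

*Proof of Theorem 4:* Let $U$ be the sum of $n$ impulsive sources. Let $V$ and $W$ each be a sum of $n$ identical Gaussian sources, with total law $N(0,vI_T)$, where $v=n^2T$. The sensors observe
$$Y_1=\theta\mathbf 1+U+V,\qquad Y_2=\theta\mathbf 1+U+W,\qquad Y_3=\theta\mathbf 1+U+V+W .$$
This network has type $(n,\kappa)$. Its data are linearly equivalent to $(\theta\mathbf 1+U,V,W)$. Hence $\hat\theta=\bar Y_1+\bar Y_2-\bar Y_3$ and $R^{\rm lin}=n/T$, where bars denote sample means. Part (a) now follows from Theorem 3.

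Suppose that (b) fails. Then for some $\epsilon>0$, along a subsequence, protocols with $b=o(e^A)$ produce estimates $\delta$ with maximum risk at most $(1-\epsilon)n/T$. Put $q=e^{-A}$ and $m=\lfloor1/q\rfloor$. We use these protocols to decide disjointness for inputs of length $m$.

*Step 1: building the impulsive noise.* Set $x_0=y_0=0$. Independently for each $t$, the parties publicly draw:

- an index $j_t$, equal to each of $1,\dots,m$ with probability $q$, and to $0$ otherwise;
- an independent count $K_t$, with law $\mathrm{Bin}(n,1/\kappa)$ conditioned to be positive;
- given these, a centered Gaussian pair $(\xi_t,\zeta_t)$ with variances $\kappa K_t$ and correlation $-1/2$.

The first party computes $u_t=(1-x_{j_t})\xi_t$, and the second computes $w_t=(1-y_{j_t})\zeta_t$. Let $U=u+w$.

Given $K_t$, each of $\xi_t$, $\zeta_t$ and $\xi_t+\zeta_t$ is $N(0,\kappa K_t)$. So if the inputs intersect, $U$ has exactly the law of a sum of $n$ impulsive sources. If they are disjoint, its coordinates are i.i.d. mixtures of the laws $N(0,\kappa K_t)$, with no atom.

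*Step 2: simulating the sensors.* The parties also publicly draw independent $G\sim N(0,v)$ and $V',W'\sim N(0,vI_T)$. Write $u^\circ=u-\bar u\mathbf 1$ and $w^\circ=w-\bar w\mathbf 1$, and define
$$\theta=G-\bar u-\bar w,\qquad V=V'-w^\circ,\qquad W=W'-u^\circ-w^\circ .$$
The resulting observations are
$$Y_1=G\mathbf 1+V'+u^\circ,\qquad Y_2=G\mathbf 1+W',\qquad Y_3=G\mathbf 1+V'+W'-w^\circ .$$
The first party knows $Y_1$, the second knows $Y_2$ and $Y_3$, and both know all three sample means. They can therefore run the protocol with $b$ bits.

Given $(u,w)$, the vector $(\theta,V,W)$ is a shift of $N(0,vI)$. Uniformly in $x$ and $y$, the shift has mean square $O(nT)=o(v)$. So up to an error $o(1)$ in total variation, $(\theta,V,W)$ is $N(0,vI)$ and independent of $U$. Call this the ideal law.

*Step 3: separating the two cases.* Choose $D$ so that $\mathbb E\min(Z^2,D)\ge1-\epsilon/4$ for a scalar standard Gaussian $Z$. Let
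$$\ell=\min\Big\{\frac Tn(\delta-\theta)^2,\ D\Big\}.$$
If the inputs intersect, the assumed risk bound gives $\mathbb E\ell\le1-\epsilon+o(1)$.

If they are disjoint, work under the ideal law and condition on all observations and counts. The posterior of $\theta$ is Gaussian with variance $\sigma^2$, where
$$\frac{n}{T\sigma^2}=\frac n{Tv}+\frac1T\sum_t\frac{n}{\kappa K_t}.$$
Binomial concentration and $K_t\ge1$ give $\mathbb E|n/(\kappa K_t)-1|\to0$. So the right side tends to $1$ in probability. Under a Gaussian posterior, the truncated quadratic loss is minimized by the posterior mean. Hence $\mathbb E\ell\ge1-\epsilon/4-o(1)$.

To compute $\ell$, the second party lacks only $\bar u\sqrt{T/n}$, whose second moment is bounded. The loss is $2\sqrt D$-Lipschitz in this number. By sending a clipped and rounded value with $O_\epsilon(1)$ bits, the first party enables the second to compute $\ell$ with mean absolute error at most $\epsilon/8$.

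The computed value lies in $[0,D]$, and its means in the two cases are separated by at least $\epsilon/2-o(1)$. Averaging $O_\epsilon(1)$ independent repetitions thus decides disjointness with error at most $1/3$. The total cost is $O_\epsilon(b+1)=o(m)$ bits, which contradicts the disjointness bound. ∎
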